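# A Simple Convergence Proof for Neural Learning Rules in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyvärinen and Oja introduced Hebbian-like rules by which a neuron, with or without feedback, learns one independent component of sphered data. Their convergence proof classifies the critical points of an objective function by its Hessian, and then appeals to stochastic approximation theory under unspecified technical assumptions. Here a direct proof is given, based on the fact that the leading coordinate of the weight vector grows fastest. First, this settles the averaged equation in a few lines. Next, the same argument is applied to the stochastic algorithm, using only textbook facts on martingales. For independent samples with finite eighth moments, convergence is proven for almost every run that stays bounded and non-zero and does not tend to a tie for the lead. The last proviso is then removed for sources that have finite sixteenth moments and take at least five values each. One strict inequality in the original conclusion is obtained for convex forgetting functions, and otherwise in weak form. Examples show that the proviso cannot simply be dropped and that the strict inequality can fail.

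## 1 Introduction

In Independent Component Analysis (ICA) (Comon, 1994), one observes linear mixtures of independent random variables and tries to recover the variables. After sphering, the observed vector is

$$\mathbf x=\mathbf B\mathbf s,$$

where $\mathbf B$ is an unknown orthogonal matrix with columns $\mathbf b_1,\dots,\mathbf b_n$, and the sources $s_j$ are independent, with zero mean and unit variance. To find one source is to find one column.

Hyvärinen and Oja (1996), cited below as HO, gave a family of on-line rules for this task. Their Theorems 1 and 2 state that the weight vector converges to a multiple of a column. The proof divides the critical points of an objective function into five classes and examines them by second derivatives. The passage to the actual algorithm is left to the literature (Kushner and Clark, 1978; Delfosse and Loubaton, 1995).

For optimization on the sphere, the classification of optima can be shortened by the *hidden convexity* of kurtosis in the squared coordinates (Belkin et al., 2018). A convergence proof along these lines still needs one theorem that ties the algorithm to a differential equation, and another that excludes unstable equilibria (Pemantle, 1990; Brandière and Duflo, 1996). The latter rests on invariant manifolds.

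The proof given here uses no objective function, no Hessian and neither of these theorems. It compares each coordinate of the weight vector with the leading one. The counterpart of the whole critical-point analysis of HO is the short Proposition 1. The probabilistic part, which HO do not carry out, repeats its four steps with a convergent series added.

Comparing coordinates is an old idea. It underlies the analysis of the fixed-point algorithm (Hyvärinen and Oja, 1997). For the *normalized* on-line rule with equal kurtoses, Li et al. (2016) observed that the largest coordinate wins, and studied log-ratios near ties. Li and Jordan (2021) obtained finite-sample bounds for that rule from ratios of coordinates. Siu (2026) uses a similar comparison for gradient flows on the sphere. Lemma 2 below is a scalar form of the non-convergence arguments of Pemantle (1990), Brandière and Duflo (1996), and Raimond and Tarrès (2023). What we add is a short, complete argument for the unnormalized rules, with arbitrary kurtoses, a general forgetting term and feedback.

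Section 2 rewrites the rule in the coordinates of the sources. Section 3 states the theorems, with the technical assumptions made explicit. Section 4 treats the averaged equation, Section 5 discusses the assumptions, and Section 6 concludes. The theorems are proven in Appendix A.

## 2 The Learning Rule

### 2.1 The general form

The rule is

$$\mathbf w(t+1)=\mathbf w+\mu(t)\Big[-\sigma\mathbf x\,g(\mathbf w^T\mathbf x)-f(\|\mathbf w\|^2)\mathbf w-d\sum_{k=1}^N\mathbf q^k(\mathbf w^T\mathbf q^k)\Big],\tag{1}$$

with $\mathbf w=\mathbf w(t)$ and $\mathbf x=\mathbf x(t)$ on the right. Here $\sigma=\pm1$, and $g(y)=ay-by^3$ with $a\ge0$, $b>0$. The forgetting function $f$ is continuously differentiable on $[0,\infty)$. The $\mathbf q^k$ are non-zero multiples of the columns already found, and $S$ is the set of indices of these columns. The other indices are called *free*. The one-unit rule is the case $N=0$.

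### 2.2 Growth rates

Put $\mathbf z=\mathbf B^T\mathbf w$ and $r=\|\mathbf z\|^2$, and write $\operatorname{kurt}s_j=E\{s_j^4\}-3\ge-2$. By independence,

$$E\{s_j(\mathbf z^T\mathbf s)^3\}=z_j^3\operatorname{kurt}s_j+3rz_j .$$

Hence the averaged equation of (1) is

$$\dot z_j=\lambda_jz_j,\qquad \lambda_j=k_jz_j^2+h(r)-d_j,\tag{2}$$

where

$$k_j=\sigma b\operatorname{kurt}s_j,\qquad h(r)=-\sigma a+3\sigma br-f(r),\qquad d_j=d\sum_k(\mathbf b_j^T\mathbf q^k)^2 .$$

Note that $d_j=0$ for free $j$. We call $\lambda_j$ the *rate* of coordinate $j$. On the axis of a free coordinate $i$, its rate is

$$\phi_i(r)=k_ir+h(r)=-\sigma a+\sigma bE\{s_i^4\}r-f(r).$$

Let $P$ be the set of free indices with $k_i>0$. The *leader* is an index $i\in P$ for which $k_iz_i^2$ is largest. The *margin* is the difference between the two largest of the numbers $0$ and $k_iz_i^2$, $i\in P$. If $P$ is not empty, the margin is positive outside a finite union of hyperplanes.

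## 3 The Convergence Theorems

### 3.1 Technical assumptions

We use the following assumptions.

**(T1)** The samples are independent, identically distributed and independent of $\mathbf w(0)$, with finite eighth moments. The learning rates are positive and non-random, with $\sum\mu(t)=\infty$ and $\sum\mu(t)^2<\infty$.

**(T2)** The sequence $\mathbf w(t)$ is bounded, and no term of it is zero.

**(T3)** At least one of the following holds:

- **(a)** the margin of $\mathbf z(t)$ does not tend to zero;
- **(b)** each $s_j$ has a finite sixteenth moment and is not concentrated on four or fewer points.

Assumptions (T2) and (T3a) are properties of a run. They play the part of the boundedness and recurrence assumptions of Kushner and Clark (1978). Both are necessary for the conclusion below, so any technical assumptions under which the theorems of HO hold must imply them. Alternative (T3b) concerns the sources only. Under it, the avoidance of ties is proven rather than assumed.

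### 3.2 One unit

Conditions 1)–3) are those of Theorem 1 in HO.

**Theorem 1** *Let $N=0$, and assume (T1) and the following.*

*1) For some index $i$ and some real $\alpha$,*

$$\sigma\operatorname{kurt}s_i>0,\qquad\phi_i(\alpha^2)=0,\qquad\phi_i'(\alpha^2)<0.\tag{3}$$

*2) If $\sigma=1$, then $r/f(r)\to0$ as $r\to\infty$.*

*3) Either $-\sigma a-f(0)>0$, or else $a=f(0)=0$, $\sigma=1$ and $r/f(r)\to\infty$ as $r\to0$.*

*Then almost every run of (1) that satisfies (T2) and (T3) converges to a point $\alpha\mathbf b_i$ with*

$$\alpha\ne0,\qquad\sigma\operatorname{kurt}s_i>0,\qquad\phi_i(\alpha^2)=0.$$

*The index $i$ of the limit satisfies condition 1) if the first positive zero of $\phi_i$ is simple, and in particular if $f$ is convex. In every case it satisfies condition 1) with $\le$ in the last inequality of (3).*

All the particular rules for sphered data in HO have a convex $f$, namely $0$, $\pm1$, $r^2$ or $r^2-c$. For general $f$, the strict inequality claimed there can fail (Example 2).

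### 3.3 Several units

**Theorem 2** *Let $N\ge1$ and $M=\min_k\|\mathbf q^k\|^2$. Assume (T1) and conditions 1)–3), with $i\notin S$ in condition 1), and also*

*4) $dM>\max(k_j,0)\,r+h(r)$ for all $j\in S$ and $r>0$.*

*Then the conclusions of Theorem 1 hold, with $i\notin S$.*

Condition 4) is inequality (42) of HO. The conditions have a simple meaning in terms of rates. Condition 1) makes $P$ non-empty. Condition 3) gives

$$\lambda_j>0\quad\text{for free } j \text{ and all small }\mathbf z\ne0.\tag{4}$$

In its first alternative this follows from $h(0)>0$. In the second, $f(r)=o(r)$ and $\lambda_j\ge br-f(r)$. In both, $h(r)>0$ for small $r>0$. Condition 4) therefore forces $d>0$, so that $d_j\ge dM>0$ on $S$, and gives

$$\lambda_j<0\quad\text{for } j\in S\text{ and all }\mathbf z\ne0.\tag{5}$$

The convergence proof uses only these facts. Condition 2) concerns boundedness, to which we return in Section 5.1.

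## 4 The Averaged Equation

The whole idea can be seen without the noise. This section needs only finite fourth moments. We write $\mathbf e_i$ for the coordinate vectors.

**Proposition 1** *Assume conditions 1), 3) and 4), with $i\notin S$ in condition 1). Consider a bounded solution of (2) that starts with a positive margin and with leader $i$. It converges to a point $\alpha\mathbf e_i$ with $\alpha\neq0$ and $\phi_i(\alpha^2)=0$.*

*Proof.* First, let $j\in S$. By (5), $|z_j|$ is non-increasing. Its limit is zero, since otherwise $\lambda_j$ would stay below a negative constant.

Second, let $j\ne i$ be free, and put $\rho_j=z_j^2/(k_iz_i^2)$. The common term $h(r)$ cancels, leaving

$$\dot\rho_j=-2k_iz_i^2\,(1-k_j\rho_j)\,\rho_j.\tag{6}$$

The factor $1-k_j\rho$ is positive for $0\le\rho\le\rho_j(0)$, so $\rho_j$ never increases. At late times, a small $z_i$ thus means a small $\mathbf z$, and then $|z_i|$ grows by (4). Hence $|z_i|$ stays away from zero.

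Third, (5) and (6) now show that every $z_j$ with $j\ne i$ decays exponentially.

Finally,

$$\dot r=2r\phi_i(r)+O\Big(\sum_{j\ne i}z_j^2\Big),\tag{7}$$

and the last term is integrable. If $r$ had no limit, it would cross, infinitely often in both directions, an interval on which $\phi_i$ does not change sign. An integrable term cannot produce infinitely many crossings against that sign. So $r$ has a positive limit, at which $\phi_i$ vanishes by (7). ∎

Positive margins are dense, and the set of the limit points above is closed. Consequently no other equilibrium of (2) is stable. In particular, there are no spurious strict local optima of the objective function of HO. Sources whose kurtosis is zero or of the wrong sign needed no separate treatment.

## 5 The Role of the Assumptions

### 5.1 Boundedness

Suppose that condition 2) holds and that $f$ is bounded below. Then all rates are negative for large $r$. Indeed, if $\sigma=1$, then $\lambda_j\le Cr-f(r)$ for a constant $C$, and $f(r)/r\to\infty$. If $\sigma=-1$, then $\lambda_j\le a-br-f(r)$. Thus every solution of (2) is bounded.

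For the algorithm with a fixed $\mathbf w(0)\ne0$, (T2) then fails with probability $O(\sum\mu^2)$. To see this, take $R>\|\mathbf w(0)\|$ such that all rates are negative for $\|\mathbf z\|\ge R$. Let $\chi$ be a smooth non-decreasing function of $\|\mathbf z\|$, equal to 0 up to $R$ and to 1 from $2R$ on. Until $\|\mathbf z\|$ reaches $2R$, Taylor's formula bounds the expected increment of $\chi$ by a constant times $\mu^2$. So $2R$ is reached with probability $O(\sum\mu^2)$. Before that, a step to zero requires $\mu(1+\|\mathbf s\|^4)$ to exceed a positive constant, which has probability $O(\mu^2)$.

### 5.2 Two examples

**Example 1.** Assumption (T3) cannot be omitted. Take two sources with equiprobable values $\pm1$, and let $N=0$, $\sigma=-1$, $f\equiv1$, $a=b=5/4$ and $\mu(t)=1/(t+1)$ for $t\ge0$. Conditions 1)–3) hold. Since $\mu(0)=1$, the vector $\mathbf z(1)$ lies on the diagonal spanned by $\mathbf s(0)$. Every later sample is parallel or orthogonal to this diagonal, so $\mathbf z$ never leaves it, and no source is separated.

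Assumption (T2) nevertheless holds if $\|\mathbf z(0)\|^2<1/2$ and $|z_1(0)|\ne|z_2(0)|$. Indeed, $y=\mathbf z^T\mathbf s(0)$ is replaced at each step by $(1-\mu)y+2\mu g(y)$ or, for $t\geq 1$, by $(1-\mu)y$. Both maps preserve $0<|y|<1$.

**Example 2.** The last inequality in (3) need not be strict for the index of the limit. Take $n=2$, $N=0$, $\sigma=b=1$, $a=0$, $E\{s_1^4\}=9/2$, $E\{s_2^4\}=4$ and $f(r)=4r+(r-1)^3$. Conditions 1)–3) hold, with $i=1$ and $\alpha^2=2$. But $\phi_2(r)=(1-r)^3$ has only a degenerate zero.

Near $\mathbf e_2$, we have $\lambda_1<-1/2$ and $\lambda_2=(1-z_2^2)^3+O(z_1^2)$, so $\|\mathbf z-\mathbf e_2\|$ does not increase along (2). Apply the argument with $\chi$ to this distance. If the run starts near $\mathbf e_2$ and $\sum\mu^2$ is small, it stays near $\mathbf e_2$ with high probability. By Theorem 1, it then converges to $\mathbf e_2$.

## 6 Conclusions

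The rules of HO converge because the free coordinates share the same forgetting term, so that their ratios obey (6), whatever $f$ may be. Under the explicit assumptions (T1)–(T3), this identity and elementary martingale arguments prove both theorems, with the one correction required by Example 2.

Like those theorems, the proof concerns sphered data. For raw data, the objective function is the same function of $\mathbf z$, so the statement on strict local optima carries over. The trajectories are different, however, and we make no claim about them.

## A Appendix: Proofs of Theorems 1 and 2

We allow $S$ to be empty, which covers both theorems at once. We work on the event (T2). All statements hold almost surely where their hypotheses hold, and the constants in $O(\cdot)$ may depend on the run.

### A.1 Drift

Write $\Delta$ for the increment from $t$ to $t+1$. Then

$$\Delta z_j=\mu(\lambda_jz_j+\xi_j),$$

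where $\boldsymbol\xi$ is the vector $-\sigma\mathbf s\,g(\mathbf z^T\mathbf s)$ minus its conditional mean given the past. Put $p=1$ if $a>0$ and $p=3$ if $a=0$. Put also $\epsilon=\mu(1+\|\mathbf s\|^4)$. By (T1), $\sum\epsilon^2<\infty$. Moreover,

$$\mu\boldsymbol\xi=O(\epsilon\|\mathbf z\|^p),\qquad\Delta\mathbf z=O(\epsilon\|\mathbf z\|).\tag{8}$$

We say that a scalar sequence $X$ has *drift at least* $D$ if, for all large $t$,

$$\Delta X\ge\mu D+\mu\mathbf v^T\boldsymbol\xi-O(\epsilon^2),\tag{9}$$

where $\mathbf v$ is determined by the past and $\|\mathbf v\|\|\mathbf z\|^p=O(1)$. It has *drift* $D$ if equality holds, with an error $O(\epsilon^2)$ of either sign.

By Taylor's formula, a function of $\mathbf z$ whose first two derivatives are bounded near the run has as its drift its time derivative along (2), and $\mathbf v$ is its gradient. A maximum of functions has drift at least that of a function attaining the maximum at time $t$.

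**Lemma 1** *Let $X$ have drift at least $D$.*

*(i) The largest fall of $X$ over a stretch of times after $t$ on which $D\ge0$ tends to zero as $t\to\infty$.*

*(ii) If $D\ge0$ eventually and $X$ is bounded above, then $X$ has a finite limit and $\sum\mu D<\infty$.*

*Proof.* A series of martingale differences converges wherever the sum of its conditional variances is finite (Hall and Heyde, 1980, Chapter 2). Those of $\mu\mathbf v^T\boldsymbol\xi$ are $O(\mu^2)$. Thus the last two terms of (9) form a convergent series, and both claims follow by summation. ∎

### A.2 Convergence

Let $m=\max_{i\in P}\sqrt{k_i}\,|z_i|$, so that the leader has rate $\lambda_*=m^2+h(r)$. Let $\mathbf z'$ consist of the free coordinates of $\mathbf z$.

**Step 1: the components already found disappear.** For $j\in S$, the sequence $-z_j^2$ has drift $-2\lambda_jz_j^2\ge0$. By Lemma 1(ii) it converges. A non-zero limit would keep the drift above a positive constant, by (5) and compactness, which contradicts $\sum\mu D<\infty$. So $z_j\to0$. For large $t$, therefore, the leader has the largest rate:

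$$\lambda_*-\lambda_j=m^2-k_jz_j^2+d_j\ge0\quad\text{for all }j.\tag{10}$$

**Step 2: the leader stays away from zero.** By (4) and Step 1, $\|\mathbf z'\|^2$ has non-negative drift at all late times at which it is small. Its increments tend to zero. By Lemma 1(i), it cannot descend through a small interval $[\delta,2\delta]$ infinitely often. Hence $\liminf\|\mathbf z\|>0$, unless

**(E1)** $\mathbf z\to0$.

Outside (E1), consider $L=m/\|\mathbf z\|$, the maximum of the functions $\pm\sqrt{k_i}\,z_i/\|\mathbf z\|$, $i\in P$. It has drift at least

$$L\sum_j(\lambda_*-\lambda_j)z_j^2/r\ \ge\ 0,$$

so it converges. Hence $\liminf m>0$, unless

**(E2)** $\liminf\|\mathbf z\|>0$ and $L\to0$.

**Step 3: one coordinate wins.** Suppose $\liminf m>0$, and put $\rho_j=z_j^2/m^2$. The sequence $-\rho_j$ is the maximum of $-z_j^2/(k_iz_i^2)$ over $i\in P$, attained at the leader. It therefore has drift at least $2(\lambda_*-\lambda_j)\rho_j\ge0$. By Lemma 1(ii), $\rho_j$ converges, and

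$$\sum_t\mu\,(\lambda_*-\lambda_j)\rho_j<\infty.\tag{11}$$

For free $j$, we have $\lambda_*-\lambda_j=m^2(1-k_j\rho_j)$, so either $\rho_j\to0$ or $k_j\rho_j\to1$. The latter holds for some index, since $\max_{j\in P}k_j\rho_j=1$. It holds for exactly one index $i$, which lies in $P$, unless

**(E3)** $\liminf m>0$, and $k_i\rho_i\to1$ and $k_j\rho_j\to1$ for two distinct $i,j\in P$.

Outside (E3), for each $j\ne i$ we have $z_j\to0$, and by (10) $\lambda_*-\lambda_j$ stays away from zero. So (11) gives $\sum_t\mu z_j^2<\infty$.

**Step 4: the norm settles.** The drift of $r$ is given by (7). By Step 3 and the proof of Lemma 1,

$$\Delta r=2\mu r\phi_i(r)+c(t),\qquad\text{where }\sum c(t)\text{ converges}.$$

If $r$ had no limit, it would cross, infinitely often in both directions, an interval on which $\phi_i$ does not change sign. As $\Delta r\to0$, the crossings against that sign would violate the Cauchy criterion for $\sum c(t)$. So $r$ has a positive limit, and $\phi_i$ vanishes there because $\sum\mu=\infty$. Since $\Delta z_i\to0$, the sign of $z_i$ also settles. Thus $\mathbf w\to\alpha\mathbf b_i$, as claimed.

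By (4), $\phi_i(r)>0$ for small $r>0$. So $\phi_i$ has a first positive zero, and $\phi_i'\le0$ there. The inequality is strict if this zero is simple, which is the case when $\phi_i$ is concave, that is, when $f$ is convex.

On each of (E1)–(E3) the margin tends to zero. This proves the theorems under (T3a).

### A.3 The noise breaks ties

It remains to show that (E1)–(E3) have probability zero under (T3b). Besides the Hölder and Markov inequalities, we use two standard facts (Hall and Heyde, 1980, Chapter 2).

- *Burkholder's inequality:* martingale differences $\delta_t$ satisfy $E(\sum\delta_t)^4\le c\,E(\sum\delta_t^2)^2$, with an absolute constant $c$.
- *Lévy's zero–one law:* for an event determined by the whole run, its conditional probability given the past at time $t$ tends almost surely to its indicator.

**Lemma 2** *Assume (T3b). If $X\ge0$ has drift at least 0, and $\liminf\|\mathbf v\|\|\mathbf z\|^p>0$ in (9), then $X$ does not tend to zero.*

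*Proof.* The support of $\mathbf s$ contains a product of five-point sets. So the standard deviation is a norm on polynomials in $\mathbf s$ of degree at most four, modulo constants. The polynomial $(\mathbf v^T\mathbf s)g(\mathbf z^T\mathbf s)$ has a homogeneous part that is a fixed non-zero multiple of $(\mathbf v^T\mathbf s)(\mathbf z^T\mathbf s)^p$. By equivalence of norms and compactness of unit spheres, its standard deviation is at least a positive constant times $\|\mathbf v\|\|\mathbf z\|^p$.

Hence there is an integer $C$ such that, for large $t$, the variable $\eta=\mathbf v^T\boldsymbol\xi$ has conditional variance at least $1/C$ and conditional fourth moment at most $C$. It suffices to treat each fixed $C$. Replace $\eta$ by an independent random sign whenever these bounds fail. On the event considered, this changes only finitely many terms. Put

$$U_t=\sum_{\tau\ge t}\mu\eta,\qquad V_t=\sum_{\tau\ge t}\mu^2,\qquad W_t=\sum_{\tau\ge t}\epsilon^2 .$$

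Given the past at time $t$, the variable $Z=U_t/\sqrt{V_t}$ has mean zero and variance at least $1/C$. By Burkholder's inequality, its fourth moment is at most $cC$. By Hölder's inequality, $E\{Z^+\}=E\{|Z|\}/2$ is then bounded below. Since $E\{Z^2\}$ is bounded above, $Z>\delta$ with probability at least $2\delta$, for some $\delta=\delta(C)>0$.

The conditional mean of $W_t$ is a constant times $V_t$, which tends to zero. By Markov's inequality, for all large $t$ the event

$$U_t>\delta V_t^{1/2}\quad\text{and}\quad W_t\le V_t^{3/4}$$

thus has conditional probability at least $\delta$. Lévy's law, applied to the union of these events from any given time on, shows that infinitely many of them occur. Summing (9) from a sufficiently late one gives

$$\liminf X\ge X(t)+U_t-O(W_t)>0.\qquad∎$$

**Event (E3).** The sequence $Y=\log(k_iz_i^2/k_jz_j^2)$ has drift $2(k_iz_i^2-k_jz_j^2)$, which has the sign of $Y$. So $|Y|=\max(Y,-Y)$ has drift at least 0, with $\mathbf v=\pm2(\mathbf e_i/z_i-\mathbf e_j/z_j)$. By Lemma 2, $Y\to0$ is impossible.

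**Event (E2).** By Step 2, $L$ has drift at least 0. Here $\|\mathbf v\|^2=k_i(1-z_i^2/r)/r$, where $i$ is the leader, and this stays away from zero if $L\to0$. Lemma 2 applies again.

**Event (E1).** Form $\mathbf y$ from $\mathbf z$ by raising the coordinates in $S$ to the power $p$. Then $\|\mathbf z\|^p=O(\|\mathbf y\|)$. By (8), $\Delta\mathbf y=O(\epsilon\|\mathbf y\|)$, and $\Delta\mathbf y$ differs from its linearization in $\Delta\mathbf z$ by $O(\epsilon^2\|\mathbf y\|)$.

Let $X=\|\mathbf z'\|/\|\mathbf y\|$. It is the maximum of $\mathbf u^T\mathbf y/\|\mathbf y\|$ over unit vectors $\mathbf u$ supported on the free indices. These functions are invariant under positive scaling of $\mathbf y$, so Taylor's formula applies with error $O(\epsilon^2)$ and with $\|\mathbf v\|=O(1/\|\mathbf y\|)$. By (4) and (5), near the origin the flow (2) enlarges the free coordinates of $\mathbf y$ and shrinks the others. Thus $X$ has drift at least 0, and it converges.

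If its limit were zero, then $\|\mathbf y\|\le2\|\mathbf z\|^p$ eventually, while $\mathbf u^T\mathbf v=(1-X^2)/\|\mathbf y\|$. This contradicts Lemma 2. So the limit is positive. It follows that $\|\mathbf z\|^p=O(\|\mathbf z'\|)$ and $\Delta\mathbf z'=O(\epsilon\|\mathbf z'\|)$. Consequently $\log\|\mathbf z'\|$ has drift

$$\sum_{j\notin S}\lambda_jz_j^2/\|\mathbf z'\|^2\ \ge\ 0,$$

with $\|\mathbf v\|=1/\|\mathbf z'\|$. By Lemma 1(ii) it has a finite limit, which is incompatible with $\mathbf z\to0$.

All three events have probability zero, and the proofs of Theorems 1 and 2 are complete. ∎
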